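# A short convergence proof for the inexact scalarized proximal algorithm with quasi-distance in multi-objective minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Papa Quiroz, Rocha, Oliveira and Gregório studied an inexact proximal algorithm with quasi-distances for unconstrained multi-objective minimization. They showed that its accumulation points are efficient in the convex case and Pareto-Clarke critical in the locally Lipschitz quasiconvex case. In this paper both theorems are deduced from one elementary estimate, with no limiting scalarization and no subdifferential calculus. We assume that the initial level set and the proximal parameters are bounded, and that the quasi-distance is at most a multiple of the Euclidean distance. In the convex case we assume, as those authors do, that the stopping rule never applies, but of the weights we ask only that no coordinate tend to zero. For bounded weights this condition cannot be weakened. In the quasiconvex case it suffices that the weight vectors stay away from the origin.

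**Mathematics Subject Classification** 49M37 · 65K05 · 90C25 · 90C29

## 1 Introduction

The proximal point algorithm of Martinet [9] and Rockafellar [13] minimizes a convex function $f:\mathbb R^n\to\mathbb R$ through the iteration

$$x^{k+1}=\operatorname{argmin}\{f(x)+(\beta_k/2)\|x-x^k\|^2 : x\in\mathbb R^n\},\qquad \beta_k>0.$$

Bonnel et al. [4] carried it over to a convex vector map $F$. Their subproblems are restricted to the level sets $\Omega^k=\{x: F(x)\le F(x^k)\}$ and are scalarized with weight vectors $z^k$. Quasiconvex objectives were treated by Apolinário et al. [1] and Papa Quiroz et al. [10], and Rocha et al. [12] replaced the norm by a quasi-distance. For locally Lipschitz objectives, Bento et al. [2,3] obtained Pareto criticality from Fritz John type conditions.

Papa Quiroz, Rocha, Oliveira and Gregório [11] introduced two inexact algorithms with quasi-distances, QDIP and CQDIP. Their main result, Theorem 3.1, gives efficiency of the accumulation points of QDIP for convex maps. Its proof extracts a limit $\bar z$ of the weights, shows that an accumulation point minimizes $\langle F(\cdot),\bar z\rangle$ on $\bigcap_k\Omega^k$, and concludes by contradiction. Their Theorem 4.1, on CQDIP, has a separate proof along the lines of [1]. It also uses the calculus and upper semicontinuity of Clarke derivatives, and the fact that $\|x^{k+1}-x^k\|\to0$.

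This paper proves both theorems without these steps. Proposition 3.1 below says that the approximate subgradient $w^k$ used at iteration $k$ satisfies

$$\langle w^k,x^{k+1}-y\rangle\le\eta_k\quad\text{for all } y\in\Omega^k,\qquad\text{where }\eta_k\to0 .$$

Each theorem then follows from one choice of $y$. In the convex case we take a point at least as good as the accumulation point, and read the inequality one objective at a time. In the quasiconvex case we take $y=x^{k+1}+\delta d$, where $d$ is a fixed descent direction. The argument uses only definitions, elementary analysis and the continuity of finite convex functions. It also needs weaker hypotheses than [11] (Remark 3.1).

Several ingredients are known. Testing the optimality condition at a point common to all the $\Omega^k$ goes back to [4] and is used in [11]. The supremum of the left side above is the gap of Frank and Wolfe [8], and a vanishing residual of the same kind is obtained in [10] for exact Euclidean steps. Direct bounds on objective gaps, leading to weak efficiency, are used for proximal gradient methods in [7,14]. What is offered here is the reduction of both theorems of [11] to one estimate, and the sharp condition on the weights that this reveals in the convex case.

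Section 2 collects the definitions. Section 3 proves the estimate and the convex theorem, and Section 4 treats the quasiconvex case. Section 5 gives two examples on the hypotheses.

## 2 Basic definitions and preliminary results

For $a,b\in\mathbb R^m$ we write $a\le b$ if $a_i\le b_i$ for all $i$, and $a\ll b$ if $a_i<b_i$ for all $i$. Given $F:\mathbb R^n\to\mathbb R^m$, we consider the problem

$$\min_{\mathbb R^m_+}\{F(x):x\in\mathbb R^n\}.\tag{1}$$

The map $F$ is called convex, quasiconvex or locally Lipschitz when each component $F_i$ is.

**Definition 2.1** A point $x^*$ is an *efficient solution* of (1) if $F(y)\le F(x^*)$ implies $F(y)=F(x^*)$. It is a *weak efficient solution* if no $y$ satisfies $F(y)\ll F(x^*)$.

**Definition 2.2** Let $h:\mathbb R^n\to\mathbb R$ and $x\in C\subset\mathbb R^n$.

1. A vector $\zeta$ is a *Fréchet subgradient* of $h$ at $x$ if
$$\liminf_{y\to x,\ y\ne x}\frac{h(y)-h(x)-\langle\zeta,y-x\rangle}{\|y-x\|}\ge0 .$$
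The *limiting subdifferential* $\partial h(x)$ consists of the limits of Fréchet subgradients at points $y^j\to x$ with $h(y^j)\to h(x)$.
2. For convex $h$ and $\varepsilon\ge0$, the set $\partial_\varepsilon h(x)$ consists of the vectors $w$ such that $h(x)-h(y)\le\langle w,x-y\rangle+\varepsilon$ for all $y$.
3. The *normal cone* is $N_C(x)=\{v:\langle v,y-x\rangle\le0\ \text{for all }y\in C\}$.

**Definition 2.3** A function $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ is a *quasi-distance* if $q(x,z)\le q(x,y)+q(y,z)$ for all $x,y,z$, and $q(x,y)=q(y,x)=0$ exactly when $x=y$.

The next fact is standard, and we include its proof.

**Lemma 2.1** *Let $q$ be a quasi-distance with $q(x,y)\le L\|x-y\|$ for all $x,y$. Then $\|\zeta\|\le L$ whenever $\zeta\in\partial(q(\cdot,a))(x)$, for any $a,x\in\mathbb R^n$.*

*Proof* The triangle inequality gives $q(y,a)-q(x,a)\le L\|y-x\|$. If $\zeta\ne0$ is a Fréchet subgradient at $x$, taking $y=x+t\zeta$ with $t\downarrow0$ in Definition 2.2 gives $L-\|\zeta\|\ge0$. The bound passes to limits. □

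## 3 The inexact proximal algorithm

Fix $\bar c>0$ and weights $\{z^k\}\subset\mathbb R^m_+\setminus\{0\}$. Put

$$f_k=\langle F(\cdot),z^k\rangle,\qquad \Omega^k=\{x\in\mathbb R^n:F(x)\le F(x^k)\}.$$

We work under the following assumptions.

**(A1)** $q$ is a quasi-distance and $q(x,y)\le L\|x-y\|$ for all $x,y$.

**(A2)** The proximal parameters satisfy $0<\beta_k\le c_2$ for all $k$.

**(A3)** $\Omega^0$ is bounded. Its diameter is denoted by $D$.

For convex $F$, the algorithm of [11] is as follows.

**QDIP**

1. Take $x^0\in\mathbb R^n$.
2. If $x^k$ is a weak efficient solution, keep all later iterates equal to $x^k$.
3. Otherwise take $x^{k+1}\in\Omega^k$, $\varepsilon_k\ge0$ and $w^k\in\partial_{\varepsilon_k}f_k(x^{k+1})$ such that, with $q_k=q(x^{k+1},x^k)$,

$$-w^k\in\beta_kq_k\,\partial(q(\cdot,x^k))(x^{k+1})+N_{\Omega^k}(x^{k+1}),\tag{2}$$

$$q_k^2\le\bar c\,\|F(x^{k+1})-F(x^k)\|.\tag{3}$$

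The errors are required to satisfy $\varepsilon_k\to0$.

**Remark 3.1** **a)** In [11] one assumes (A1)–(A3) together with three further conditions:

- $q(x,y)\ge\alpha\|x-y\|$ for some $\alpha>0$;
- $\beta_k>c_1>0$;
- $\{z^k\}$ is bounded and all its accumulation points have positive coordinates.

The last condition implies $\liminf_k z_i^k>0$ for every $i$, and hence the conditions on the weights in Theorems 3.1 and 4.1 below. These theorems therefore contain their namesakes in [11].

**b)** Like those of [11], our theorems concern any sequence that the algorithm generates. The existence of iterates is a separate question, treated in [11, Propositions 3.1 and 4.2], and is not used here.

The following estimate serves both algorithms, since it assumes nothing about the origin of $w^k$.

**Proposition 3.1 (Basic estimate)** *Let $F$ be continuous and assume (A1)–(A3). Suppose that, for every $k$, $x^{k+1}\in\Omega^k$ and (2), (3) hold with some $w^k\in\mathbb R^n$. Then $\{x^k\}$ is bounded, $\eta_k:=c_2LD\,q_k\to0$, and*

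$$\langle w^k,x^{k+1}-y\rangle\le\eta_k\qquad\text{for all }k\text{ and all }y\in\Omega^k.\tag{4}$$

*Proof* Since $F(x^{k+1})\le F(x^k)$, every $x^k$ and every $\Omega^k$ lies in the compact set $\Omega^0$. Each sequence $\{F_i(x^k)\}$ is thus nonincreasing and bounded, so it converges, and (3) gives $q_k\to0$. By (2) and Lemma 2.1, $-w^k=\beta_kq_k\zeta+v$ with $\|\zeta\|\le L$ and $v\in N_{\Omega^k}(x^{k+1})$. Hence, for $y\in\Omega^k$,

$$\langle w^k,x^{k+1}-y\rangle=\beta_kq_k\langle\zeta,y-x^{k+1}\rangle+\langle v,y-x^{k+1}\rangle\le c_2q_kLD.\qquad\square$$

We now prove the main result. The hypothesis on Step 2 is made in [11] in the sentence preceding Theorem 3.1, and Example 5.1 shows that it is needed.

**Theorem 3.1 (Convergence)** *Let $F$ be convex and assume (A1)–(A3). Suppose that none of the sequences $\{z_i^k\}_k$, $i=1,\dots,m$, tends to zero. Then any sequence generated by QDIP for which Step 2 never applies is bounded, and its accumulation points are efficient solutions of (1).*

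*Proof* The convex map $F$ is continuous, so Proposition 3.1 applies and $\{x^k\}$ is bounded. Let $x^*$ be an accumulation point and let $F(y)\le F(x^*)$. As $\{F(x^k)\}$ is nonincreasing, $F(y)\le F(x^*)\le F(x^k)$ for all $k$. In particular $y\in\Omega^k$. Using $w^k\in\partial_{\varepsilon_k}f_k(x^{k+1})$ and (4), we obtain for each $i$

$$0\le z_i^k\big(F_i(x^*)-F_i(y)\big)\le f_k(x^{k+1})-f_k(y)\le\langle w^k,x^{k+1}-y\rangle+\varepsilon_k\le\eta_k+\varepsilon_k .$$

The right side tends to zero and $z_i^k$ does not. Hence $F_i(y)=F_i(x^*)$ for every $i$. □

**Remark 3.2** The theorem allows the weights to run cyclically through the coordinate vectors of $\mathbb R^m$, so that each subproblem scalarizes with a single objective. For $m\ge2$ such weights are excluded in [11].

## 4 Quasiconvex case

In this section $F$ is locally Lipschitz and quasiconvex, so the sets $\Omega^k$ are again closed and convex.

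### 4.1 Clarke subdifferential and critical points

**Definition 4.1** Let $h:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its *Clarke directional derivative* [5] is

$$h^o(x,d)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+td)-h(y)}{t}.$$

For $\varepsilon\ge0$ we set

$$\partial^o_\varepsilon h(x)=\{w:\langle w,d\rangle\le h^o(x,d)+\varepsilon\|d\|\ \text{for all }d\in\mathbb R^n\}.$$

**Remark 4.1** The definition printed in [11] has $-\varepsilon$ in place of $+\varepsilon\|d\|$. That set is empty for $\varepsilon>0$, as $d=0$ shows. With $+\varepsilon$ it would equal $\partial^o_0h(x)$, as one sees by rescaling $d$. In either reading it is contained in ours, so every iterate admitted in [11] is admitted here.

**Definition 4.2** ([6]) A point $x^*$ is *Pareto-Clarke critical* if there is no $d\in\mathbb R^n$ with $F_i^o(x^*,d)<0$ for all $i$.

### 4.2 The algorithm for quasiconvex minimization

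**CQDIP** is obtained from QDIP by two changes. Step 2 applies when $x^k$ is Pareto-Clarke critical, and in Step 3 one takes $w^k\in\partial^o_{\varepsilon_k}f_k(x^{k+1})$. We write $\sigma_k=z_1^k+\dots+z_m^k$.

**Theorem 4.1 (Convergence)** *Let $F$ be locally Lipschitz and quasiconvex. Assume (A1)–(A3) and $\liminf_k\sigma_k>0$. Then any sequence generated by CQDIP is bounded, and its accumulation points are Pareto-Clarke critical.*

*Proof* If Step 2 applies, the sequence is eventually constant at a critical point. Otherwise Proposition 3.1 applies and $\{x^k\}$ is bounded. Suppose that an accumulation point $x^*$ and a direction $d$ satisfy $F_i^o(x^*,d)<0$ for all $i$. By the definition of the upper limit, there is $\delta>0$ such that

$$F_i(x+td)\le F_i(x)-\delta t\qquad\text{for all } i,\quad \|x-x^*\|<\delta,\quad 0<t\le\delta.\tag{5}$$

Let $k$ be one of the infinitely many indices with $\|x^{k+1}-x^*\|<\delta$. By (5), the point $y=x^{k+1}+\delta d$ lies in $\Omega^k$. Multiplying (5) by $z_i^k$ and summing over $i$ also gives $f_k^o(x^{k+1},d)\le-\delta\sigma_k$. Therefore, by (4) and Definition 4.1,

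$$-\eta_k/\delta\le\langle w^k,d\rangle\le-\delta\sigma_k+\varepsilon_k\|d\| .$$

Thus $\sigma_k\to0$ along these indices, a contradiction. □

## 5 Examples

Both examples concern Theorem 3.1. They use $n=1$, $q(x,y)=|x-y|$ and $\beta_k=\bar c=1$.

**Example 5.1 (The stopping rule)** Let $F(x)=(0,x^2)$ and $x^0=1$, so that $\Omega^0=[-1,1]$. The point $x^0$ is weak efficient, so Step 2 keeps the sequence at $x^0$. But $x^0$ is not efficient.

**Example 5.2 (The condition on the weights is sharp)** Let $\{z^k\}\subset\mathbb R^m_+\setminus\{0\}$ be any bounded sequence with $z_r^k\to0$ for some $r$. Define

$$F_r(x)=|x+1|,\qquad F_i(x)=\max\{x,0\}\quad(i\ne r),$$

$$s_k=\min\{2^{-k},\sigma_k\},\qquad x^k=\sum_{j\ge k}s_j .$$

Then $F$ is convex, $\Omega^0$ is bounded, and $x^k$ decreases strictly to $0$. We check that QDIP can generate this sequence.

Since $F(-1)=0\ll F(x^k)$, Step 2 never applies. Every coordinate of $F(x^k)-F(x^{k+1})$ equals $s_k=q_k\le1$, so $x^{k+1}\in\Omega^k$ and (3) holds. The derivative of $q(\cdot,x^k)$ at $x^{k+1}$ is $-1$, so (2) holds with $w^k=s_k$ and the zero normal vector. Finally, for all $y$,

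$$f_k(y)\ge\sigma_k\max\{y,0\}\ge s_k(y-x^{k+1}).$$

Hence $w^k\in\partial_{\varepsilon_k}f_k(x^{k+1})$ with $\varepsilon_k=f_k(x^{k+1})=\sigma_kx^{k+1}+z_r^k\to0$.

The limit $0$ is not efficient, because $F(-1)\le F(0)$ and $F_r(-1)<F_r(0)$.

## 6 Conclusions

Under (A1)–(A3), the two convergence theorems of [11] follow from the single estimate (4), each by one choice of test point. In the convex case the argument also determines which bounded weight sequences guarantee efficient accumulation points for all problems and all runs in which the stopping rule never applies. They are exactly those with no coordinate tending to zero.

## References

1. Apolinário, H.C.F., Papa Quiroz, E.A., Oliveira, P.R.: A scalarization proximal point method for quasiconvex multiobjective minimization. J. Global Optim. **64**, 79–96 (2016)
2. Bento, G.C., Cruz Neto, J.X., López, G., Soubeyran, A., Souza, J.C.O.: The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem. SIAM J. Optim. **28**, 1104–1120 (2018)
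3. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Mordukhovich, B.S., Silva Filho, P.R.: A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces. arXiv:2403.09922 (2024)
4. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. **15**, 953–970 (2005)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Custódio, A.L., Madeira, J.F.A., Vaz, A.I.F., Vicente, L.N.: Direct multisearch for multiobjective optimization. SIAM J. Optim. **21**, 1109–1140 (2011)
7. Fan, Z., Tang, L., Yang, X.: An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria. arXiv:2611.22361 (2026)
8. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. **3**, 95–110 (1956)
9. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle **4**, 154–159 (1970)
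10. Papa Quiroz, E.A., Apolinário, H.C.F., Villacorta, K.D.V., Oliveira, P.R.: A linear scalarization proximal point method for quasiconvex multiobjective minimization. J. Optim. Theory Appl. **183**, 1028–1052 (2019); arXiv:1510.00461
11. Papa Quiroz, E.A., Rocha, R.A., Oliveira, P.R., Gregório, R.M.: An inexact scalarized proximal algorithm with quasi-distance for convex and quasiconvex multi-objective minimization. Optimization Online, preprint 7714 (2020)
12. Rocha, R.A., Oliveira, P.R., Gregório, R.M., Souza, M.: A proximal point algorithm with quasi-distance in multi-objective optimization. J. Optim. Theory Appl. **171**, 964–979 (2016)
13. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
14. Tanabe, H., Fukuda, E.H., Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method. arXiv:2010.08217 (2020)
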